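# Learning a Linear Dynamical System Model for Spatio-temporal Fields without Uniform Observability

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which periodic motions allow mobile sensors to learn a spatiotemporal field. Lan and Schwager gave a consistency theorem for trajectories that are uniformly observable, a property that depends on the unknown field. We remove this hypothesis. Consider stable Gaussian models of dimension at most $n$ whose transition matrix is invertible and whose covariance realization on a given cycle of $T\ge3$ waypoints is minimal. We construct one motion strategy and a subspace algorithm with which a single sensor learns the covariance realization of every such model, up to similarity. After $N$ periods the error is of order $N^{-1/2}$, with a model-dependent constant. We then give a necessary and sufficient condition for a periodic strategy to be universal in this sense. For one sensor the shortest universal period has order $T\sqrt n+n$, and we find its leading constant for large $n$ when $T\gg\sqrt n$ or $T\ll\sqrt n$. By contrast, guaranteeing uniform observability takes period $nT$. We also find the order of the shortest period for a group of interchangeable sensors.

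*Key words:* Subspace Identification; Spatio-temporal Fields; Sensor Scheduling.

## 1 Introduction

In this paper we ask how a robot should move when it knows almost nothing about the field it has to learn. A boat that records water temperature along a closed route, for instance, sees one location at a time, and its schedule must be fixed before any model is available. Theorem 1 of [Lan and Schwager] recovers the state dimension and an extended observability matrix from such data, in the limit of infinitely many measurements. It assumes that the trajectory is uniformly observable. This cannot be checked without the model, and the construction of suitable trajectories is left open there.

We improve that theorem for stable, minimal models with an invertible transition matrix and a known bound $n$ on the dimension. Theorem 1 below replaces uniform observability by an explicit schedule that works for all these models, and it gives a rate. Theorem 2 characterizes all periodic schedules with this property. Theorem 3 determines how short their period can be. The answer grows like $\sqrt n$ per waypoint on long routes, whereas uniform observability requires $n$ visits per waypoint. Thus the dynamics can be learned even when the trajectory is not observable.

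Our algorithm belongs to the realization and subspace methods of [Ho and Kalman, 1966, Van Overschee and De Moor, 1996]. Finite-sample analyses for a fixed output matrix appear in [Oymak and Ozay, 2018, Tsiamis and Pappas, 2019]. Periodic systems with measured inputs are treated in [Felici et al., 2007, Okajima et al., 2024]. Recently, [Zhang et al., 2026] avoided an observability assumption by pooling several trajectories, using known inputs and sensors that read state coordinates. In [Gong, 2026], deterministic trajectories are observed on fixed sets of coordinates. In [Anderson et al., 2016], autoregressions are identified from mixed-frequency data for generic parameters. Our setting has one trajectory, no input and unknown output vectors, and the guarantee has no exceptional set within the model class.

We also draw on sampling theory. That $m$ sampling times can expose about $m^2$ covariance lags is the basis of coprime sampling and compressive covariance sensing [Vaidyanathan and Pal, 2011, Lexa et al., 2011, Romero et al., 2015]. Our first schedule adapts coprime sampling to a sensor that must complete each lap. Grouping eigenvalues whose ratios are roots of unity follows the eigenvalue cycles of [Park and Sahai, 2013]. Fourier submatrices and Chebotarev's theorem are used in [Tang, 2017] to obtain universal sampling sets for state recovery. Two sampling steps are combined to remove aliasing in [Cuyt and Lee, 2020, Oussa, 2026]. What we add is the exact criterion for learning an unknown state space model, and matching bounds on the period under the motion constraint.

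Section 2 sets up the problem. Section 3 gives the schedule, the algorithm and the criterion. Section 4 treats the shortest period, and Section 5 concludes. All proofs are in Appendix A.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $T$, $N_s$ | Numbers of waypoints and sensors |
| $d$, $n$ | State dimension and its known upper bound |
| $P$, $N$ | Period, and number of periods averaged |
| $\gamma_{jk}(\ell)$ | Covariance between waypoints $j$ and $k$ at lag $\ell$ |
| $D_{jk}$ | Lags at which this covariance is observed |
| $\theta$, $\beta$ | $\lceil T/N_s\rceil$ and $\lceil\sqrt n\rceil$ |

## 2 Problem Formulation

### 2.1 Spatiotemporal Field Model

Number the waypoints $0,\dots,T-1$, where $T\ge3$. Let the $k$th row $C_k$ of $C\in\mathbb R^{T\times d}$ contain the values of the spatial basis functions at waypoint $k$. The weights and the potential measurements satisfy

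$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0. \tag{1}$$

The eigenvalues of $A$ have modulus less than one. The pairs $(w_t,v_t)$ are independent centered Gaussian vectors with covariance $\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix}$, where $Q\succ0$. The initial state is Gaussian and independent of the noise. The one-sensor model of [Lan and Schwager] is the case in which all coordinates of $v_t$ coincide.

Let $\Sigma=A\Sigma A^\top+Q$, and let $G=A\Sigma C^\top+S$ have columns $G_k$. In the stationary regime,

$$\gamma_{jk}(\ell):=E[y_{t+\ell}(j)\,y_t(k)]=C_jA^{\ell-1}G_k,\qquad \ell\ge1. \tag{2}$$

We call $(A,C,G)$ the covariance realization. It is *minimal* if $(A,C)$ is observable and $(A,G)$ is controllable. Two minimal triples have the same sequence (2) exactly when they are similar.

**Definition 1.** $\mathcal M_n$ is the class of models (1) with $1\le d\le n$, $A$ invertible and $(A,C,G)$ minimal.

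### 2.2 Mobile Sensor Model

There are $N_s$ sensors, with $1\le N_s\le T$. At each step a sensor either stays or advances to the next waypoint, modulo $T$. Let $\Omega_t$ be the set of occupied waypoints. The data are the values $y_t(k)$ with $k\in\Omega_t$.

A motion strategy has period $P$ if $\Omega_{t+P}=\Omega_t$, so the sensors are treated as interchangeable. We extend $\Omega_t$ periodically to all $t\in\mathbb Z$ and define the *lag sets*

$$D_{jk}=\{t'-t:\ j\in\Omega_{t'},\ k\in\Omega_t\}.$$

Each lag set is a union of residue classes modulo $P$. For such a set $D$, we write $|D|$ for the number of its classes.

### 2.3 Learning Accuracy Metric

**Definition 2.** An estimator that uses $NP+O(1)$ time steps *learns* a model if there are constants $\kappa,N_0$ with the following property. For $N\ge N_0$ and $1\le\xi\le N^{1/4}$, with probability at least $1-e^{-\xi}$ it returns a triple of dimension $d$ such that, for some invertible $W$,

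$$\|W^{-1}\hat AW-A\|+\|\hat CW-C\|+\|W^{-1}\hat G-G\|\le\kappa\sqrt{\xi/N}. \tag{3}$$

The constants may depend on the model, the strategy and $n$. A strategy is *$n$-universal* if a single estimator learns every model in $\mathcal M_n$.

Taking $\xi=2\log N$ and applying the Borel–Cantelli lemma gives almost sure convergence. In particular, the eigenvalue error used in [Lan and Schwager] tends to zero, and every extended observability matrix is recovered up to a common change of basis.

**Problem 1.** *Determine the $n$-universal strategies and their smallest period $P^*=P^*(n,T,N_s)$.*

**Remark 1.** Minimality is already needed for the rank assertion in Theorem 1 of [Lan and Schwager]. The covariance between future and past measurements factors into rows $C_jA^i$ and columns $A^iG_k$, so it can have rank $d$ only if the triple is minimal. Controllability of $(A,Q^{1/2})$ does not ensure this. With $d=1$, $C_k=1$, $S=-A\Sigma C^\top$ and large sensor noise, we have $G=0$ and the measurements are white.

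## 3 Learning the A Matrix

### 3.1 Motion Strategy

Let $(\tau_i)_{i\in\mathbb Z}$ be increasing departure times that form a $P$-periodic set with gaps at least $\theta$. Assign the departures to the sensors in rotation. The sensor assigned to $\tau_i$ visits waypoint $k$ at time $\tau_i+k$, and then waits at waypoint $T-1$ for its next departure. This is feasible because $\tau_{i+N_s}-\tau_i\ge T$. The occupied set has period $P$, and

$$j-k+\tau_i-\tau_{i'}\in D_{jk}\qquad\text{for all }i,i',j,k. \tag{4}$$

Set

$$u=\lceil\theta/\beta\rceil,\qquad K=4\beta^2-\beta-1,\qquad P=Ku+1,$$

and take the following departure times modulo $P$:

$$\{-a\beta u:\ 0\le a\le3\beta-2\}\ \cup\ \{a'(\beta+1)u:\ 0\le a'\le\beta-1\}. \tag{5}$$

Every gap is $\beta u$, $(\beta+1)u$ or $\beta u+1$, so it is at least $\theta$. The period satisfies $P\le4\beta^2u\le4\beta(\theta+\beta)$.

Let $z_0=\beta(\beta-1)$. An integer $z$ with $z_0\le z<z_0+2\beta^2$ equals $a\beta+a'(\beta+1)$, where $a'=z\bmod\beta$ and $a=\lfloor z/\beta\rfloor-a'$. These values lie in the ranges of (5). Hence

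$$j-k+zu+qP\in D_{jk}\qquad\text{for }z_0\le z<z_0+2n,\ q\in\mathbb Z. \tag{6}$$

### 3.2 Learning Algorithm

The three lemmas of this subsection apply to any periodic strategy. For a positive lag $\ell\in D_{jk}$, choose $t\in[0,P)$ with $k\in\Omega_t$ and $j\in\Omega_{t+\ell}$. Put

$$\hat\gamma_{jk}(\ell)=\frac1N\sum_{q=0}^{N-1}y_{t+qP+\ell}(j)\,y_{t+qP}(k). \tag{7}$$

**Lemma 1.** *For any fixed finite collection of estimates (7) there is a constant $\kappa$ such that, for $1\le\xi\le N$, all their errors are at most $\kappa\sqrt{\xi/N}$ with probability at least $1-e^{-\xi}$.*

The next lemma explains when a sequence can vanish on a $P$-periodic set $D$. For a set $\Lambda$ of nonzero complex numbers with a common $P$th power, define

$$\Phi(D,\Lambda)=(\lambda^\ell)_{\ell\in D\cap[0,P),\ \lambda\in\Lambda}.$$

Choosing other representatives of the classes of $D$ only rescales the rows.

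**Lemma 2.**

*(a) Let $f(\ell)=\sum_{\lambda\in Z}p_\lambda(\ell)\lambda^\ell$, where $Z\subset\mathbb C\setminus\{0\}$ is finite and the $p_\lambda$ are polynomials. If $f\ne0$ vanishes on $D$, then $\Phi(D,\{\lambda\in Z:\lambda^P=\zeta\})$ has dependent columns for some $\zeta\neq0$.*

*(b) The columns of $\Phi(D,\Lambda)$ are independent if $D$ contains an arithmetic progression with $|\Lambda|$ terms and step coprime to $P$.*

*(c) If $P$ is prime, they are independent if and only if $|\Lambda|\le|D|$.*

We also use a standard perturbation property of the Ho–Kalman factorization.

**Lemma 3.** *Fix $H=\mathcal O\Delta$ and $H'=\mathcal OM\Delta$, where $\mathcal O$ has full column rank $d$ and $\Delta$ has full row rank $d$. Let $\hat H,\hat H'$ approximate them within $\varepsilon<N^{-1/4}$ in operator norm. Let $U\Psi V^\top$ be the part of the SVD of $\hat H$ with singular values above $N^{-1/4}$. For large $N$ it has rank $d$, the matrix $W=U^\top\mathcal O$ is invertible, and*

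$$UW=\mathcal O+O(\varepsilon),\qquad W^{-1}U^\top\hat H=\Delta+O(\varepsilon),\qquad W^{-1}(U^\top\hat H'V\Psi^{-1})W=M+O(\varepsilon).$$

These lemmas are proved in Appendices A.1–A.3.

Now use strategy (5). Let $\ell_0$ be the least integer with $\ell_0\ge T+n$ and $\ell_0\equiv z_0u\pmod P$. Index rows and columns by triples $(j,i,q)$ with $0\le j<T$ and $0\le i,q<n$. For $h\in\{0,u,P\}$, define

$$H_h[(j,i,q),(k,i',q')]=\gamma_{jk}\big(\ell_0+j-k+(i+i')u+(q+q')P+h\big). \tag{8}$$

By (6), all these lags are observed, so (7) gives estimates $\hat H_h$. The algorithm has three steps.

1. Compute the part $U\Psi V^\top$ of the SVD of $\hat H_0$ with singular values above $N^{-1/4}$.
2. Put $\hat M_h=U^\top\hat H_hV\Psi^{-1}$ and $\hat A=\hat M_P\hat M_u^{-K}$.
3. Let $\hat C_j$ be row $(j,0,0)$ of $U\hat A^{-j}$. Let $\hat G_k$ be column $(k,0,0)$ of $\hat A^{k+1-\ell_0}U^\top\hat H_0$.

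The output is arbitrary if an inverse fails to exist.

**Theorem 1.** *Use strategy (5), which depends only on $n,T,N_s$ and has period at most $4\beta(\theta+\beta)$. For every model in $\mathcal M_n$, the rank of $H_0$ equals the state dimension, and the algorithm learns the model in the sense of (3).*

*If the model is minimal with $d\le n$ but $A$ is singular, the same conclusions hold for the part of $(A,C,G)$ belonging to the nonzero eigenvalues of $A$.*

The proof is in Appendix A.4. Repeated eigenvalues, Jordan blocks and eigenvalues with equal $P$th powers are all allowed.

**Remark 2.** No strategy lets one sensor recover the part at eigenvalue zero for all models. Take $d=1$, $A=0$, $Q=1$, $R=I$, $C_2=1$ and $S_0=\varepsilon\in(0,1)$, with the other entries of $C$ and $S$ zero. The only nonzero term of (2) is $\gamma_{20}(1)=\varepsilon$. The sensor cannot go from waypoint 0 to waypoint 2 in one step, so the law of the data does not depend on $\varepsilon$.

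### 3.3 Conditions on the Motion Strategy

**Definition 3.** A set of nonzero complex numbers is *$n$-admissible* if it is the union of two conjugation-invariant sets, each of size at most $n$.

**Theorem 2.** *For a strategy of period $P$, with any number of sensors, the following are equivalent.*

*(a) The strategy is $n$-universal.*

*(b) Two stationary models in $\mathcal M_n$ that give the same law to the data have similar covariance realizations.*

*(c) $\Phi(D_{jk},\Lambda)$ has independent columns for all $j,k$ and all $n$-admissible sets $\Lambda$ contained in $\{\lambda:\lambda^P=1\}$ or in $\{\lambda:\lambda^P=-1\}$.*

Condition (c) is a finite list of rank tests, and it involves no parameter of the field.

**Corollary 1.**

*(a) A strategy is $n$-universal if every $D_{jk}$ contains an arithmetic progression with $2n$ terms and step coprime to $P$.*

*(b) If $P$ is an odd prime, a strategy is $n$-universal if and only if*
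$$|D_{jk}|\ge\min\{P,\ 2n-(n\bmod2)\}\qquad\text{for all }j,k.$$

*(c) The strategy of [Lan and Schwager], in which one sensor spends $r$ steps at each waypoint, is $n$-universal if $r>n$. It is not $n$-universal if $r<n$.*

Both results are proved in Appendix A.5.

## 4 The Shortest Universal Period

We first record the cost of guaranteeing the hypothesis of [Lan and Schwager]. A model is uniformly observable along a strategy if, for some $L$, the matrix with rows $C_kA^i$, where $0\le i\le L$ and $k\in\Omega_{t+i}$, has rank $d$ for every $t$. Periodicity then makes its singular values uniformly bounded above and below.

**Proposition 1.** *Let $N_s<T$. If every model in $\mathcal M_n$ is uniformly observable along a strategy, then $P\ge nT/N_s$. For one sensor, period $nT$ suffices.*

For $n=T=100$ and one sensor, strategy (5) has period $3891$, well below $10000$. It therefore learns models that are not uniformly observable along it. The next theorem shows how far the period can be reduced.

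**Theorem 3.** *Let $n\ge3$ and $T\ge3$.*

*(a) For one sensor,*
$$\max\{T\sqrt{2n-5},\ 2n-4\}\le P^*\le4\beta(T+\beta).$$

*(b) For $2\le N_s\le T$,*
$$\frac T{N_s}\min\Big\{\sqrt{2n-5},\ \frac T{N_s}\Big\}\le P^*\le9\,\theta\min\{\beta,\theta\}.$$

*(c) Let $n\to\infty$. If $T/(N_s\sqrt n)\to\infty$, then*
$$P^*=(1+o(1))\frac T{N_s}\sqrt{2n}.$$
*If $N_s=1$ and $T/\sqrt n\to0$, then $P^*=(2+o(1))n$.*

*The lower bounds remain valid if only the eigenvalues of $A$ must be estimated consistently, and only for the models in $\mathcal M_n$ with $S=0$ and $R=I$.*

Proposition 1 and Theorem 3 are proved in Appendices A.6 and A.7.

**Remark 3.** With one sensor the period must grow with $n$. With two or more, the proof gives a single strategy of period at most $9\theta^2$ that is universal for every $n$.

## 5 Conclusions and Future Work

For stable minimal models with invertible $A$ and bounded dimension, a schedule for learning the field can be chosen in advance. Finitely many rank tests decide whether a periodic schedule works for all such models. The shortest period is determined within constant factors for any number of interchangeable sensors.

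Three questions remain. The leading constant of $P^*$ is open outside the regimes of Theorem 3(c). The constants in (3) can be very large, so a short period need not mean few samples, and the trade-off between period and conditioning is unknown. Finally, we learn the basis functions only at the waypoints. Extending them off the route requires a spatial model.

## References

[Anderson et al., 2016] Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. Multivariate AR systems and mixed frequency data: G-identifiability and estimation. *Econometric Theory*, 32.

[Cuyt and Lee, 2020] Cuyt, A. and Lee, W.-s. How to get high resolution results from sparse and coarsely sampled data. *Applied and Computational Harmonic Analysis*, 48.

[Erdős and Turán, 1941] Erdős, P. and Turán, P. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16.

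[Felici et al., 2007] Felici, F., Van Wingerden, J.-W., and Verhaegen, M. Subspace identification of MIMO LPV systems using a periodic scheduling sequence. *Automatica*, 43.

[Gong, 2026] Gong, L. Identification and recovery of linear dynamics from partial trajectories. arXiv:2610.04455.

[Ho and Kalman, 1966] Ho, B. L. and Kalman, R. E. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14.

[Lan and Schwager] Lan, X. and Schwager, M. Learning a linear dynamical system model for spatio-temporal fields using a group of mobile sensing robots. Manuscript. A one-robot version appeared at the 2017 American Control Conference.

[Lexa et al., 2011] Lexa, M. A., Davies, M. E., and Thompson, J. S. Compressive and noncompressive power spectral density estimation from periodic nonuniform samples. arXiv:1110.2722.

[Okajima et al., 2024] Okajima, H., Fujimoto, Y., Oku, H., and Kondo, H. Cyclic reformulation based system identification for periodically time-varying systems. arXiv:2411.00318.

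[Oussa, 2026] Oussa, V. What time reveals: Open problems in dynamical sampling posed by Akram Aldroubi. arXiv:2612.42389.

[Oymak and Ozay, 2018] Oymak, S. and Ozay, N. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722.

[Park and Sahai, 2013] Park, S. Y. and Sahai, A. Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

[Romero et al., 2015] Romero, D., López-Valcarce, R., and Leus, G. Compression limits for random vectors with linearly parameterized second-order statistics. *IEEE Transactions on Information Theory*, 61.

[Rudelson and Vershynin, 2013] Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18.

[Tang, 2017] Tang, S. Universal spatiotemporal sampling sets for discrete spatially invariant evolution systems. arXiv:1702.05345.

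[Tao, 2005] Tao, T. An uncertainty principle for cyclic groups of prime order. *Mathematical Research Letters*, 12.

[Tsiamis and Pappas, 2019] Tsiamis, A. and Pappas, G. J. Finite sample analysis of stochastic system identification. arXiv:1903.09122.

[Vaidyanathan and Pal, 2011] Vaidyanathan, P. P. and Pal, P. Sparse sensing with co-prime samplers and arrays. *IEEE Transactions on Signal Processing*, 59.

[Van Overschee and De Moor, 1996] Van Overschee, P. and De Moor, B. *Subspace Identification for Linear Systems*. Kluwer.

[Zhang et al., 2026] Zhang, Y., Cansever, D., and Li, N. Provably efficient sensor allocation for unknown high-dimensional systems with limited sensing. arXiv:2605.16584.

## A Proofs

### A.1 Proof of Lemma 1

Suppose first that $x_0\sim N(0,\Sigma)$. The estimate (7) is unbiased. It is a quadratic form in the stacked outputs, whose matrix has operator norm at most $1/N$ and Frobenius norm at most $N^{-1/2}$. The covariance of the stacked outputs has norm bounded independently of $N$, because (2) decays geometrically.

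For a standard Gaussian vector $g$, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] states that

$$|g^\top Bg-\operatorname{tr}B|\le\kappa_0\big(\|B\|_F\sqrt\xi+\|B\|\xi\big)$$

with probability at least $1-2e^{-\xi}$, where $\kappa_0$ is absolute. The error is thus $O(\sqrt{\xi/N}+\xi/N)$.

For general $x_0$, drive a stationary copy with initial state $x_0^\circ$ by the same noise. The outputs differ by $CA^t(x_0-x_0^\circ)$. The $q$th summands of the two versions of (7) differ by a sum of products of Gaussian variables, with subexponential norm decaying geometrically in $q$. So the averages differ by a variable of subexponential norm $O(1/N)$, which is $O(\xi/N)$ with probability at least $1-2e^{-\xi}$. A union bound, with $\xi$ increased by a constant, completes the proof. ∎

### A.2 Proof of Lemma 2

(a) For $r\in D$ and all $q\in\mathbb Z$,

$$0=f(r+qP)=\sum_\zeta\zeta^q\sum_{\lambda^P=\zeta}p_\lambda(r+qP)\lambda^r.$$

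The sequences $q\mapsto q^i\zeta^q$ are linearly independent, so each inner sum is the zero polynomial in $q$. Choose $\zeta$ for which these $p_\lambda$ are not all zero. Let $s$ be their largest degree, and let $a_\lambda$ be the coefficient of $\ell^s$ in $p_\lambda$. The coefficient of $q^s$ gives $\sum_{\lambda^P=\zeta}a_\lambda\lambda^r=0$ for every $r\in D$. This is a nontrivial dependence.

(b) Let $u$ be the step. If $\lambda^u=\lambda'^u$ and $\lambda^P=\lambda'^P$, then $\lambda=\lambda'$, since $\gcd(u,P)=1$. Up to nonzero row and column factors, the rows indexed by the progression therefore form a Vandermonde matrix with distinct nodes $\lambda^u$.

(c) Chebotarev's theorem states that for prime $P$, every square submatrix of $(e^{2\pi\mathrm iab/P})_{0\le a,b<P}$ is nonsingular; see [Tao, 2005]. Fix $\lambda_0\in\Lambda$ and divide row $\ell$ of $\Phi$ by $\lambda_0^\ell$. The result is a $|D|\times|\Lambda|$ submatrix of this Fourier matrix. ∎

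### A.3 Proof of Lemma 3

By Weyl's inequality, for large $N$ exactly $d$ singular values are kept and $\Psi^{-1}$ is bounded. Put $Z=\Delta V\Psi^{-1}$. Both $W$ and $Z$ are bounded, and

$$WZ=U^\top HV\Psi^{-1}=I+O(\varepsilon).$$

Hence $W^{-1}$ exists and is bounded, and $Z=W^{-1}+O(\varepsilon)$. The three assertions follow from

$$U=\hat HV\Psi^{-1}=\mathcal OZ+O(\varepsilon),\qquad U^\top\hat H=W\Delta+O(\varepsilon),\qquad U^\top\hat H'V\Psi^{-1}=WMZ+O(\varepsilon).\quad∎$$

### A.4 Proof of Theorem 1

Let $\mathcal O$ have rows $C_jA^{j+iu+qP}$, and let $\Delta$ have columns $A^{\ell_0-1-k+iu+qP}G_k$. By (2) and (8),

$$H_h=\mathcal OA^h\Delta.$$

Assume that $A$ is invertible and that $\mathcal Ox=0$. Fix $j$ and put $f(\ell)=C_jA^\ell x$ for $\ell\in\mathbb Z$. For each $0\le i<n$, the value $f(j+iu+qP)$ is zero for $0\le q<n$. The Cayley–Hamilton theorem for the invertible matrix $A^P$ extends this to all $q\in\mathbb Z$.

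Thus $f$ vanishes on a $P$-periodic set containing an $n$-term progression of step $u$, and $\gcd(u,P)=1$. The sequence $f$ has the form in Lemma 2(a), with $Z$ the spectrum of $A$, so $|Z|\le n$. Lemma 2(a) and (b) give $f=0$. Since this holds for every $j$, observability gives $x=0$.

The same argument, applied to $\ell\mapsto x^\top A^\ell G_k$, shows that $x^\top\Delta=0$ implies $x=0$. So $\mathcal O$, $\Delta$ and $H_0$ have rank $d$.

By Lemma 1, with probability at least $1-e^{-\xi}$ the three matrices $\hat H_h$ have errors at most $\varepsilon=O(\sqrt{\xi/N})$. Since $\xi\le N^{1/4}$, we have $\varepsilon<N^{-1/4}$ for large $N$. Lemma 3 gives

$$W^{-1}\hat M_hW=A^h+O(\varepsilon),\qquad h=u,P,$$

with the same $W$ for both shifts. Now $A=A^P(A^u)^{-K}$, and products and inverses are locally Lipschitz at invertible matrices. Hence $W^{-1}\hat AW=A+O(\varepsilon)$. Row $(j,0,0)$ of $\mathcal O$ is $C_jA^j$, and column $(k,0,0)$ of $\Delta$ is $A^{\ell_0-1-k}G_k$. The other two assertions of Lemma 3 then give (3).

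If $A$ is singular, choose coordinates with $A=\operatorname{diag}(A_1,A_0)$, where $A_1$ is invertible and $A_0^n=0$. The triple belonging to $A_1$ is minimal. Every exponent in $\Delta$ is at least $\ell_0-T\ge n$, so $A_0$ contributes nothing to $H_h$. Lemma 1 does not use invertibility, and the preceding argument applies to the $A_1$ triple. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

We use three elementary facts here and below.

- **(F1)** The $P$th roots of unity contain a conjugation-invariant subset of every size from $0$ to $P$. Use conjugate pairs and the available real roots.
- **(F2)** A conjugation-invariant set of at most $2n-1$ nonzero numbers is $n$-admissible. Put real points and conjugate pairs into the first set while its size stays at most $n$. Either nothing remains, or the first set has at least $n-1$ elements and at most $n$ remain.
- **(F3)** Suppose a nonzero combination of the sequences $\lambda^\ell$, with $\lambda$ in a conjugation-invariant subset of the unit circle, vanishes on $D$. Its real or imaginary part is then a nonzero real combination of the same kind that vanishes on $D$. A real combination with $s$ nonzero terms has a minimal realization $cU^\ell b$, with $U$ orthogonal of size $s$.

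**(a) ⇒ (b).** By (3), $\hat C\hat A^{\ell-1}\hat G$ converges in probability to $CA^{\ell-1}G$ for each $\ell\ge1$. Two models with the same law of the data therefore have the same sequence (2). Minimality gives similarity.

**(b) ⇒ (c).** Suppose that (c) fails for $(j,k)$ and $\Lambda=\Lambda_1\cup\Lambda_2$. By (F3), a nonzero real sequence $\psi(\ell)=\sum_{\lambda\in\Lambda}a_\lambda\lambda^\ell$ vanishes on $D_{jk}$. Write

$$2^{-\ell}\psi(\ell)=f(\ell)-f'(\ell),$$

where $f$ collects the terms with $\lambda\in\Lambda_1$. Both sequences are real and have at most $n$ terms. If one of them is zero, use instead $f'(\ell)=2^{-\ell}\psi(\ell)$ and $f=2f'$.

Take a minimal realization $f(\ell)=cF^\ell b$ with $2F$ orthogonal. Define $A=F$, $C_j=c$ and $G_k=Fb$, with all other rows of $C$ and columns of $G$ zero. Set

$$Q=I,\qquad S=G-A\Sigma C^\top,\qquad R=\kappa I-C\Sigma C^\top.$$

Construct a second model from $f'$ in the same way. For a common large $\kappa$, both joint noise covariances are positive definite, and both models belong to $\mathcal M_n$.

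In both models the stationary covariance of $y_t$ is $\kappa I$. The only nonzero sequence in (2) is $\gamma_{jk}$, which equals $f$ in one model and $f'$ in the other. These agree on $D_{jk}$, so the centered Gaussian data have the same law. They differ at some positive lag, so the triples are not similar.

**(c) ⇒ (a).** Fix $j,k$. Put $D=D_{jk}$ and $L=D\cap[1,2nP]$, and let $\|\cdot\|_L$ be the maximum norm on $L$.

*Step 1: uniqueness.* Let $\chi,\chi'$ be real monic polynomials of degree $n$ with nonzero constant terms. We claim that a two-sided sequence $f$ that satisfies the recurrence with characteristic polynomial $\chi\chi'$ and vanishes on $L$ is zero.

On each residue class of $D$, the sequence satisfies a recurrence of order $2n$ with nonzero roots and has $2n$ consecutive zeros. So it vanishes on $D$. Let $Z_1,Z_2$ be the root sets of $\chi,\chi'$. If $f\neq0$, Lemma 2(a) gives $\zeta$ such that $\Phi(D,Z_1^\zeta\cup Z_2^\zeta)$ has dependent columns, where $Z_i^\zeta=\{\lambda\in Z_i:\lambda^P=\zeta\}$.

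If $\zeta$ is real, both sets $Z_i^\zeta$ are conjugation-invariant. Dividing their elements by $|\zeta|^{1/P}$ only rescales the rows and gives a set that violates (c).

If $\zeta$ is not real, each $Z_i^\zeta$ is disjoint from its conjugate and so has at most $n/2$ elements. Divide both sets by one $P$th root of $\zeta$, and then add to each its conjugates. The union is an $n$-admissible set of $P$th roots of unity with dependent columns. This again violates (c), and the claim follows.

*Step 2: stability.* Let $X_i$ be the compact set of real monic polynomials of degree $n$ whose roots satisfy $1/i\le|\lambda|\le1$. Let $\mathcal F_i$ be the set of real sequences that satisfy the recurrence of some $\chi\in X_i$.

For $\chi,\chi'\in X_i$, consider the linear map that sends the values at $1,\dots,2n$ of a solution for $\chi\chi'$ to its values on $L$. It is injective by Step 1, and it is continuous in $(\chi,\chi')$. Compactness gives $\kappa_i$ such that

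$$\max_{1\le\ell\le2n}|f(\ell)-f'(\ell)|\le\kappa_i\|f-f'\|_L,\qquad f,f'\in\mathcal F_i. \tag{9}$$

Define $\rho_i(g)=\inf_{f\in\mathcal F_i}\|f-g\|_L$. By (9) with $f'=0$, minimizing sequences have bounded initial values. Since $X_i$ is compact, the infimum is attained.

*Step 3: estimation.* Choose the least $i\le N$ with $\rho_i(\hat\gamma_{jk})\le N^{-1/4}$, and let $\hat f_{jk}\in\mathcal F_i$ attain the infimum. Break ties lexicographically in the polynomial and the initial values. If there is no such $i$, put $\hat f_{jk}=0$.

The sequence $\gamma_{jk}$, extended to $\mathbb Z$ by (2), belongs to some $\mathcal F_i$: pad the characteristic polynomial of $A$ with roots at $1$. Let $i^*$ be the least such index. By Step 1, $\rho_i(\gamma_{jk})>0$ for each $i<i^*$.

On the event of Lemma 1,

$$\eta:=\|\hat\gamma_{jk}-\gamma_{jk}\|_L=O(\sqrt{\xi/N})=O(N^{-3/8}).$$

For large $N$ the rule therefore selects $i^*$, and $\|\hat f_{jk}-\gamma_{jk}\|_L\le2\eta$. By (9), applied to all pairs $(j,k)$, we obtain every matrix $CA^{\ell-1}G$ with $1\le\ell\le2n$ to within $O(\sqrt{\xi/N})$.

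Finally, apply Lemma 3 to the block Hankel matrices

$$H=(CA^{i+i'}G)_{0\le i,i'<n},\qquad H'=(CA^{i+i'+1}G)_{0\le i,i'<n}.$$

Their factors have full rank by minimality, and $M=A$. The first block row of $\mathcal O$ is $C$, and the first block column of $\Delta$ is $G$. This gives (3). ∎

**Proof of Corollary 1.** Part (a) follows from Lemma 2(b), because admissible sets have at most $2n$ elements.

For (b), Lemma 2(c) reduces the question to the largest size of a set in Theorem 2(c). Since $P$ is odd, the roots of $-1$ are the negatives of the roots of $1$, and exactly one root of each is real. By (F1) and (F2), size $\min\{P,2n-1\}$ is attained. Size $2n$ requires two disjoint conjugation-invariant sets of size $n$. These exist exactly when $n$ is even and $P>2n$.

For (c), we have $P=rT$, and each $D_{jk}$ consists of $2r-1$ consecutive classes. If $r>n$, part (a) applies. If $r<n$, then (F1) and (F2) give an admissible set of $2r$ roots of unity. Its matrix has more columns than rows. ∎

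### A.6 Proof of Proposition 1

Some waypoint $k$ is occupied at $m\le PN_s/T<P$ times per period. Suppose $m<n$. Choose a conjugation-invariant set of $m+1$ $P$th roots of unity. A dimension count and (F3) give a nonzero real sequence $cU^tb$ that vanishes at all visits to $k$. Here the realization is minimal, $U$ is orthogonal, and its size is at most $n$.

Take $A=U/2$, $Q=\frac34I$, $S=0$, $R=I$ and $C_k=c$, with all other rows of $C$ zero. Then $\Sigma=I$ and $G_k=Uc^\top/2$. Observability of $(U,c)$ and the identity $U^\top=U^{-1}$ imply controllability of $(A,G)$. So the model lies in $\mathcal M_n$. The initial state $b\ne0$ contributes zero to every measurement, and uniform observability fails. Hence $m\ge n$, which gives $P\ge nT/N_s$.

Conversely, let one sensor spend $n$ steps at each waypoint. Any window of $n(T+1)$ steps contains a full stay at every waypoint. If a state $x$ gives zero output on the window, then each sequence $C_kA^\ell x$ has $n$ consecutive zeros. It vanishes identically because $A$ is invertible, so $x=0$. ∎

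### A.7 Proof of Theorem 3

**Lower bounds.** Suppose the eigenvalues can be estimated consistently for all models in $\mathcal M_n$ with $S=0$ and $R=I$. Every waypoint must be visited, since otherwise a scalar field supported at an unvisited waypoint is invisible. We claim that

$$|D_{jk}\cup P\mathbb Z|\ge\min\{P,\ 2n-5\}\qquad\text{for all }j,k. \tag{10}$$

Suppose that $E=D_{jk}\cup P\mathbb Z$ violates (10). By (F1) and (F2), there is an $(n-2)$-admissible set of $|E|+1$ $P$th roots of unity. By a dimension count and (F3), it supports a nonzero real sequence $\psi$ that vanishes on $E$. Split $2^{-\ell}\psi(\ell)=f(\ell)-f'(\ell)$ into real sequences with disjoint root sets and at most $n-2$ terms each. One of them may be zero. They agree on $D_{jk}$ and at $0$.

Write $f(\ell)=cF^\ell b$ minimally, with $2F$ orthogonal; the block $F$ is absent if $f=0$. Let $J=\{j,k\}$, a set of size one or two, and let $e_j,e_k$ be the coordinate vectors in $\mathbb R^J$. Define

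$$A=\begin{pmatrix}\frac13I&\varepsilon e_jc(F-\frac13I)\\0&F\end{pmatrix},\qquad \Sigma=\begin{pmatrix}I&\varepsilon e_kb^\top\\\varepsilon be_k^\top&I\end{pmatrix},\qquad Q=\Sigma-A\Sigma A^\top.$$

Let the rows of $C$ indexed by $J$ be $(I\ \ 0)$, and let the other rows be zero. Take $S=0$ and $R=I$. The matrix $Q$ is positive definite at $\varepsilon=0$, and hence for small $\varepsilon>0$.

The upper right block of $A^\ell$ is $\varepsilon e_jc(F^\ell-3^{-\ell}I)$. So for $\ell\ge0$, the $J\times J$ block of $CA^\ell\Sigma C^\top$ is

$$3^{-\ell}\big(I-\varepsilon^2f(0)e_je_k^\top\big)+\varepsilon^2f(\ell)\,e_je_k^\top, \tag{11}$$

and all other entries vanish. The minimal realization dimension of a sum of distinct exponentials is the sum of the ranks of their coefficients. For small $\varepsilon>0$ this equals $|J|$ plus the size of $F$, which is the size of $A$ and is at most $n$. So the model belongs to $\mathcal M_n$.

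Construct a second model from $f'$, using a common small $\varepsilon$. By (11), the two stationary models give the same law to the data. Their spectra differ, because $f$ and $f'$ have disjoint root sets of modulus $1/2$ and are not both zero. This contradiction proves (10).

Now choose a waypoint $k$ occupied at $m$ times per period, with $1\le m\le PN_s/T$. Then $P\mathbb Z\subset D_{kk}$ and $|D_{kk}|\le m(m-1)+1\le m^2$. Hence

$$(PN_s/T)^2\ge\min\{P,\ 2n-5\}. \tag{12}$$

This gives the lower bound in (b).

For one sensor, $P\ge T\geq3$ and $1\notin D_{20}\cup P\mathbb Z$. This set therefore has fewer than $P$ classes, and (10) gives $P\ge2n-4$. Then (12) gives $P\ge T\sqrt{2n-5}$.

**Upper bounds in (a) and (b).** Theorem 1 gives $P^*\le4\beta(\theta+\beta)$. This proves (a), and it proves (b) when $\beta\le\theta$.

For $N_s\ge2$, put $s=\lfloor N_s/2\rfloor$ and $g=\lceil T/s\rceil\le3\theta$. Let $s$ sensors follow the departure times $g\mathbb Z$. Let another $s$ sensors perform the same motion $g$ times more slowly, and let any remaining sensor stand still. The occupied set has period $g^2\le9\theta^2$.

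The fast group occupies waypoint $j$ at all times congruent to $j$ modulo $g$. The slow group occupies each waypoint $k$ at $g$ consecutive times. Thus $D_{jk}=\mathbb Z$, and Corollary 1(a) applies for every $n$. This completes (b).

**The first limit in (c).** We adapt the quadratic Sidon set of [Erdős and Turán, 1941]. Let $p$ be the least odd prime with $p(p-1)\ge2n$. Let $P$ be the least prime with $P\ge p(\theta+5p+2)$. Put

$$L=\lfloor P/p\rfloor-2\ge\theta+5p,\qquad \delta=P-pL\in[2p,3p),\qquad r_i=i^2\bmod p.$$

Use the departure times $\tau_i=iL+r_i$ for $0\le i<p$, extended by $\tau_{i+p}=\tau_i+P$. All gaps exceed $L-p\ge\theta$. For $0\le i<p$ and $1\le a<p$,

$$\tau_{i+a}-\tau_i=aL+(r_{i+a}-r_i)+\delta\,\mathbf 1\{i+a\ge p\}\in(0,P).$$

The offset from $aL$ lies in $(-p,p)$ if $i+a<p$, and in $(p,4p)$ otherwise. Since $L\ge5p$, the difference determines $a$ and which case occurs. It therefore determines

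$$r_{i+a}-r_i\equiv2ia+a^2\pmod p,$$

and hence $i$. So these $p(p-1)$ differences are distinct modulo $P$. By (4), $|D_{jk}|\ge2n$ for all $j,k$, and Corollary 1(b) shows that the strategy is $n$-universal.

By the prime number theorem, $p\sim\sqrt{2n}$ and $P\sim p(\theta+5p+2)$. If $T/(N_s\sqrt n)\to\infty$, then $P\sim(T/N_s)\sqrt{2n}$. This matches the lower bounds in (a) and (b).

**The second limit in (c).** Let one sensor spend $T$ steps at each waypoint, and then make $s=\lceil2n/T\rceil$ laps without stopping. The period is $T^2+sT<T^2+T+2n$.

Waypoint $k$ is occupied at the times $kT+a$ with $0\le a<T$. Waypoint $j$ is occupied at the times $T^2+j+iT$ with $0\le i<s$. Their differences fill $sT\ge2n$ consecutive integers, so Corollary 1(a) applies. If $T=o(\sqrt n)$, the period is $(2+o(1))n$. This matches the lower bound $2n-4$. ∎
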